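\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}

\title{The Sharp Width Dependence of the Covering Number\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sup-norm covering numbers of networks with $S$ bounded parameters and arbitrary locally Lipschitz activations. Permutation symmetry is known to divide the parameter-counting bound by the factorials of the widths. We divide it by a further factor $G^S$, where $G$ is at least $\sqrt{S/d_0}$ up to logarithmic factors and $d_0$ is the input dimension. The new bound has the optimal leading term. For $L\ge2$ hidden layers of width $W\to\infty$, parameters bounded by $B\ge1$ and any fixed $d_0\ge2$, the largest metric entropy at radius $\epsilon\le1$ over 1-Lipschitz activations vanishing at zero is
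\[
(1+o(1))\,S\log\big(B^{L+1}W^{L-1-1/d_0}/\epsilon\big),
\]
uniformly in $L$, $B$ and $\epsilon$. For ReLU networks the reduction can be combined with scaling symmetry, and the same formula holds for $d_0\ge6$ when the depth grows or the input dimension grows slowly.
\end{abstract}

\section{Introduction}

Statistical guarantees for a large neural network depend on how many distinguishable functions its architecture can express. The usual estimate places a grid on the parameter space, fine enough that rounding moves the output by at most $\epsilon$. With $S$ parameters this gives about $(\Gamma/\epsilon)^S$ functions, where $\Gamma$ measures the worst-case sensitivity of the output to the parameters.

Recent work improves this count by removing grid points that represent exactly the same function. Exact symmetries, however, act on neurons, and a wide deep network has far fewer neurons than weights. Removing them leaves the leading term of the logarithm of the count unchanged.

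Here we show that a much larger redundancy comes from parameters whose functions are only approximately equal. It lowers the leading term for every Lipschitz activation, and we prove that no bound valid for all such activations can lower it further.

\subsection{Related work}

Our starting point is Theorem 2 of \citet{shen}. For hidden widths $d_1,\dots,d_L$, parameters in $[-B,B]$, inputs of norm at most $B_x$ and activations with Lipschitz constants $\rho_l$, it bounds the sup-norm covering number by
\begin{equation}\label{old}
\frac{(\Gamma_0/\epsilon)^S}{d_1!\cdots d_L!},\qquad
\Gamma_0=4(L+1)(B_x+1)(2B)^{L+2}\prod_{l=1}^L\rho_l\prod_{l=0}^Ld_l .
\end{equation}
Two later papers are closest to ours. For ReLU and leaky ReLU networks with $U$ hidden neurons, \citet{deng} use scaling symmetry to lower the exponent from $S$ to $S-U$, and show that this exponent is sharp for a fixed architecture with hidden widths at least two. \citet{ou} determine the metric entropy of ReLU networks of width and depth at least 60 up to absolute constants. Their constants are $30$ in the upper bound and about $10^{-8}$ in the lower bound.

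A separate literature obtains norm-based bounds by peeling off layers \citep{bm,neyshabur,golowich}, or by covering each layer around a reference matrix \citep{bft}. We use both devices inside a single grid cell. Combining a volumetric bound with a dimension-free one is classical for linear operators \citep{carl}. Gaining a further power $1/d_0$ from a net is in the spirit of \citet{makovoz} and \citet{siegel}. Our passage from Rademacher averages to the sup norm follows \citet{rv}.

\subsection{Our contributions}

\begin{itemize}
\item[1.] For all architectures and all locally Lipschitz activations, we divide the base of the parameter-counting bound by an explicit factor $G$ (Theorem \ref{deep}). For $L\ge2$ layers of equal width $W$, with the other quantities fixed, $G=W^{1+1/d_0-o(1)}$. The factorials in \eqref{old} can be kept as well.
\item[2.] We prove a matching lower bound, which determines the worst-case metric entropy up to a factor $1+o(1)$ (Theorem \ref{sharp}).
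\item[3.] For ReLU networks we obtain the same reduction together with the exponent $S-U$. For $d_0\ge6$ we also identify the leading constant when the depth grows or the input dimension grows slowly (Theorem \ref{relu}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Sup-norm covering numbers $\N$ of networks with bounded parameters. Here $\Pi=d_1!\cdots d_L!$ and $C_+$ does not depend on $\epsilon$. The last two rows are shown for small $\epsilon$.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Paper & Activations & Upper bound & Shown to be sharp in\\
\midrule
\citet{shen} & Lipschitz & $(\Gamma_0/\epsilon)^S/\Pi$ & --\\
\citet{ou} & ReLU & $((BW)^L/\epsilon)^{O(W^2L)}$ & the order of $\log\N$\\
\citet{deng} & (leaky) ReLU & $C_+\epsilon^{-(S-U)}/\Pi$ & the exponent of $\epsilon$\\
Theorems \ref{deep}, \ref{sharp} & Lipschitz & $(C\Gamma/(G\epsilon))^S/\Pi$ & the leading term of $\log\N$\\
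Theorem \ref{relu} & ReLU & $(C\Gamma/(G'\epsilon))^{S-U}/\Pi$ & the same, for large $Ld_0$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{s2} fixes notation and counts grid cells up to equivalence. Section \ref{s3} states the main results, Section \ref{s4} treats ReLU networks, and Section \ref{s5} draws consequences. Section \ref{s6} lists what remains open. The Appendix contains the proofs.

\section{Functionally equivalent parameter cells}\label{s2}

A network with input dimension $d_0$, hidden widths $d_1,\dots,d_L$ and output width $d_{L+1}=1$ is given by
\[
h^{(0)}=(x,1),\qquad z^{(l)}=A^{(l)}h^{(l-1)},\qquad h^{(l)}=(\sigma_l(z^{(l)}),1),\qquad f(x;\theta)=z^{(L+1)}.
\]
The last column of $A^{(l)}\in\R^{d_l\times(d_{l-1}+1)}$ is the bias, and $\theta=(A^{(1)},\dots,A^{(L+1)})$. The activations are locally Lipschitz and act coordinatewise. There are $S=\sum_{l=1}^{L+1}d_l(d_{l-1}+1)$ parameters and $U=\sum_{l=1}^Ld_l$ hidden neurons, so $S\ge2U+2\ge4$. For $B,B_x>0$ and a domain $\X\subseteq\{\|x\|_2\le B_x\}$, let
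\[
\F=\{f(\cdot;\theta):\theta\in[-B,B]^S\}.
\]
Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{definition}[Covering number]
$\N(\F,\epsilon)$ is the least size of a subset of $\F$ that contains, for every $f\in\F$, some $g$ with $\sup_\X|f-g|\le\epsilon$. Its logarithm is the metric entropy.
\end{definition}

\begin{definition}[Cells]
For an even integer $q\ge2$, partition $[-B,B]$ into $q$ intervals of equal length. A $q$-cell is a product of $S$ of these intervals.
\end{definition}

The next proposition is a discrete form of the reductions of \citet{shen} and \citet{deng}. It is our only use of exact symmetry.

\begin{proposition}[Cells up to equivalence]\label{cells}
\leavevmode
\begin{itemize}
\item[(a)] There are $q^S$ cells. If $q^{d_{l-1}}\ge d_l$ for all $l\le L$, then at most $(2q)^S/(d_1!\cdots d_L!)$ of them suffice to realize all of $\F$.
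\item[(b)] If $\sigma_l(t)=\max\{t,\chi_lt\}$ with $0\le\chi_l<1$, then at most $(4q)^{S-U}$ cells suffice. Under the condition in (a), at most $(8q)^{S-U}/(d_1!\cdots d_L!)$ suffice.
\end{itemize}
\end{proposition}

\section{Complexity of feed-forward neural networks}\label{s3}

The usual argument makes the cells so small that one function covers each. We allow $e^{CS}$ functions per cell, which costs only a constant factor per parameter. In return the cells can be larger, in every coordinate, by a power of the width.

\subsection{Shallow networks}

\begin{theorem}[Shallow networks]\label{shallow}
Let $L=1$ and fix $d_0,B,B_x,\sigma_1$ and $\epsilon$. As $d_1\to\infty$,
\[
\log\N(\F,\epsilon)\le\tfrac12S\log d_1+O(S\log\log d_1).
\]
\end{theorem}

In the same limit, \eqref{old} gives the coefficient $1-1/(d_0+2)$ in place of $1/2$.

\subsection{Deep networks}

Define
\[
Z_1=B(1+\sqrt{d_0}B_x),\qquad Z_{l+1}=B+Bd_l\big(|\sigma_l(0)|+\rho_lZ_l\big),\qquad\Gamma=(L+1)Z_{L+1},
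\]
where $\rho_l$ is a Lipschitz constant of $\sigma_l$ on $[-Z_l,Z_l]$. Put
\[
\kappa=\Big(\frac{S}{U\log S}\Big)^{1/d_0},\qquad\lambda=\log\Big(S+\frac\Gamma\epsilon\Big),\qquad\omega(t)=\sqrt{d_0t}\,\log(d_0t),
\]
and define the gain
\begin{equation}\label{gain}
G=\max\Big\{1,\ \frac{\sqrt{S/U}}{\omega(\log S)},\ \frac{\kappa\sqrt S}{\omega(\lambda)}\Big\}.
\end{equation}

\begin{theorem}[Deep networks]\label{deep}
For every architecture, all locally Lipschitz activations and all $B,B_x,\epsilon>0$,
\[
\N(\F,\epsilon)\le\Big[C\Big(1+\frac{\Gamma}{G\epsilon}\Big)\Big]^S.
\]
If $(\Gamma/(G\epsilon))^{d_{l-1}}\ge d_l$ for all $l\le L$, the right side can be divided by $d_1!\cdots d_L!$.
\end{theorem}

The last entry in \eqref{gain} is the main one. The middle entry does not involve $\epsilon$, so for wide deep networks a polynomial gain remains at every radius.

\begin{remark}
The factorials require some restriction on $\epsilon$, because a covering number is at least one while \eqref{old} tends to zero as $\epsilon\to\infty$.
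\end{remark}

For the lower bound we consider
\begin{equation}\label{setting}
\X=[0,1]^{d_0},\quad d_1=\dots=d_L=W\ge W_0,\quad 2\le d_0\le W,\quad L\ge2,\quad B\ge1,\quad0<\epsilon\le1,
\end{equation}
where $W_0$ is a large absolute constant. Write
\[
H=\log\frac{B^{L+1}W^{L-1-1/d_0}}{\epsilon},\qquad\eta=\frac{\log\log W}{\log W}+\frac{\log d_0}{L\log W}.
\]

\begin{theorem}[Sharpness]\label{sharp}
Under \eqref{setting},
\[
\sup_{\sigma_1,\dots,\sigma_L}\log\N(\F,\epsilon)=(1+O(\eta))\,SH,
\]
where the supremum is over 1-Lipschitz activations with $\sigma_l(0)=0$. The implied constant is absolute, and the activations giving the lower bound do not depend on $\epsilon$.
\end{theorem}

\subsection{Comparison with existing results}

If $\sigma_l(0)=0$ and $B,\rho_l\ge1$, then $Z_{l+1}\le2Bd_l\rho_lZ_l$, so $\Gamma\le\Gamma_0$. In the range of its second assertion, Theorem \ref{deep} therefore improves \eqref{old} by a factor of at least $(G/C)^S$.

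To compare the two savings, let $W\to\infty$ in \eqref{setting} with everything else fixed. The factorials remove about $LW\log W$ from the entropy bound. The gain removes about $(1+1/d_0)(L-1)W^2\log W$. The coefficient of $S\log W$ thus drops from $L$ to $L-1-1/d_0$, which is optimal by Theorem \ref{sharp}. For $L=d_0=2$ it drops from $2$ to $1/2$. Table \ref{tab} summarizes the comparison.

\section{Extension to ReLU networks}\label{s4}

For ReLU the exponent can be lowered, and the main gain can be made independent of $\epsilon$. ReLU is also nearly a worst-case activation.

\begin{theorem}[ReLU networks]\label{relu}
\leavevmode
\begin{itemize}
\item[(a)] Let $\sigma_l(t)=\max\{t,\chi_lt\}$ with $0\le\chi_l<1$, take $\rho_l=1$, and put $G'=\max\{G,\ \kappa\sqrt S/\omega(L\log S)\}$. For every architecture and all $B,B_x,\epsilon>0$,
\[
\N(\F,\epsilon)\le\Big[C\Big(1+\frac{\Gamma}{G'\epsilon}\Big)\Big]^{S-U}.
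\]
If $(\Gamma/(G'\epsilon))^{d_{l-1}}\ge d_l$ for all $l\le L$, the right side can be divided by $d_1!\cdots d_L!$.
\item[(b)] Let $\sigma_l(t)=\max\{t,0\}$. Under \eqref{setting} with $d_0\ge6$, and with an absolute implied constant,
\[
\log\N(\F,\epsilon)=\Big(1+O\Big(\eta+\frac1{Ld_0}\Big)\Big)SH.
\]
\end{itemize}
\end{theorem}

In Corollary 7 of \citet{deng}, scaling lowers the exponent and leaves the base as in the permutation-only bound. Part (a) keeps their exponent and factorials and lowers the base. In part (b) the relative error vanishes as $W\to\infty$ if either $L\to\infty$, or $d_0\to\infty$ with $d_0=W^{o(1)}$. In these regimes, and for the sup norm, this closes the constant-factor gap left by \citet{ou}. Their theorem also covers $d_0<6$ and all $L^p$ norms.

\section{Implications for generalization and compression}\label{s5}

Consider a loss with values in $[0,1]$ that is 1-Lipschitz in the prediction. Let $\mathcal R$ be its risk and $\mathcal R_n$ its empirical risk on $n$ i.i.d.\ observations. Hoeffding's inequality on a cover gives, with probability at least $1-\alpha$,
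\[
\sup_{f\in\F}|\mathcal R(f)-\mathcal R_n(f)|\le2\epsilon+\sqrt{\frac{\log(2\N(\F,\epsilon)/\alpha)}{2n}}.
\]
Theorems \ref{deep} and \ref{relu} lower the leading term of the numerator. Theorem \ref{sharp} shows that further progress on that term needs more information about the activation, the data or the training algorithm.

The entropy also measures storage, since $\lceil\log_2\N(\F,\epsilon)\rceil$ bits are necessary and sufficient to index an $\epsilon$-approximation in $\F$ of every network. With $L,d_0,B,\epsilon$ fixed as in \eqref{setting}, the worst case is $(L-1-1/d_0+o(1))\log_2W$ bits per parameter.

\section{Conclusion}\label{s6}

We lowered the covering number bound for general deep networks by a polynomial factor per parameter, and showed that the resulting leading term is optimal.

The results have limits. The constants are not optimized and the error terms decay slowly. The lower bounds assume equal widths and $L,d_0\ge2$, and the extremal activations in Theorem \ref{sharp} depend on the architecture and on $B$. At bounded depth, we have not determined the leading constant when $d_0$ is a power of $W$, nor for ReLU itself when $d_0$ is bounded.

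\appendix
\section*{Appendix}

Appendix \ref{proofs} proves the results above. Appendix \ref{lemmas} contains four lemmas that do not depend on them.

\section{Proofs of the theorems}\label{proofs}

On $\X$ we use the distance $\mathsf d(x,x')=\|x-x'\|_2/B_x$. By comparing volumes, $\X$ contains an $r$-net with at most $(1+2/r)^{d_0}$ points. For a class $\mathcal G$ of functions on $\X$, let
\[
\Rad(\mathcal G)=\sup_{n\ge1}\ \sup_{x_1,\dots,x_n\in\X}\frac1{\sqrt n}\,\E\sup_{g\in\mathcal G}\sum_{k=1}^n\xi_kg(x_k),
\]
where the $\xi_k$ are independent uniform signs. Subtracting a fixed function from all members of $\mathcal G$ does not change $\Rad(\mathcal G)$.

\subsection{Proof of Proposition \ref{cells}}

\begin{proof}
(a) Label each parameter by the interval containing it. A row of $A^{(l)}$ has $Q_l=q^{d_{l-1}+1}$ possible label vectors. For $l=1,\dots,L$ in turn, sort the rows of $A^{(l)}$ lexicographically by label, and permute the weight columns of $A^{(l+1)}$ accordingly. This preserves the function and the earlier layers. The number of sorted label arrays in layer $l$ is $\binom{Q_l+d_l-1}{d_l}$, which is at most $(2Q_l)^{d_l}/d_l!$ if $Q_l\ge d_l$. Multiply these counts and the $q^{d_L+1}$ choices for the output layer.

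(b) Before sorting, normalize the layers $l=1,\dots,L$ in turn. Multiply each nonzero row by the factor, at least one, that makes its largest absolute entry $B$, and divide the neuron's outgoing weights by that factor. For a zero row, set the outgoing weights to zero and the bias to $B$. The function is unchanged and the parameters stay in $[-B,B]$. Every hidden row now has an entry $\pm B$, so it has at most $2(d_{l-1}+1)q^{d_{l-1}}\le(4q)^{d_{l-1}}$ possible label vectors. Repeat (a) with $Q_l=(4q)^{d_{l-1}}$, and use $U\le S-U$.
\end{proof}

\subsection{Proofs of Theorems \ref{shallow} and \ref{deep}}

Theorem \ref{shallow} follows from Theorem \ref{deep}, since in its setting $\Gamma=O(d_1)$, $\lambda=O(\log d_1)$, $\kappa\ge1/\log S$ and $S\ge d_1$.

\begin{proof}[Proof of Theorem \ref{deep}]
Let $q$ be the least even integer with $q\ge2\Gamma/(G\epsilon)$, and put $\delta=2/q$. Then $q\le2+2\Gamma/(G\epsilon)$ and $\delta\Gamma\le G\epsilon$. By Proposition \ref{cells}(a), it suffices to cover the functions of one cell at radius $\epsilon$ by $e^{CS}$ members of $\F$. Within a cell, each parameter varies by at most $\delta B$ and stays on one side of zero.

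We use Lemma \ref{pack} in the following form. Suppose that a set $\mathcal A\subseteq\mathcal G$ is $t$-separated on a finite set $T$, that $\lambda'\ge\log S$, and that $1\le D\le S$. Then
\begin{equation}\label{use}
\log|T|\le C_1d_0\lambda'\quad\text{and}\quad\Rad(\mathcal G)\le\frac{C_1t\sqrt D}{\omega(\lambda')}\qquad\Longrightarrow\qquad|\mathcal A|\le e^{C_2D},
\end{equation}
where $C_2$ depends only on $C_1$. Indeed, in that lemma $J+1=O(\log(d_0\lambda'))$, so $\tau^2=O(D/(d_0\lambda'))$ and $\log(1+|T|\tau)=O(d_0\lambda')$.

\medskip\noindent\textbf{Step 1: elementary estimates.}
For any parameter in $[-B,B]^S$ and any points with $\mathsf d(x_k,x_k')\le r$ for $k\le n$, we claim that
\begin{equation}\label{feat}
\begin{aligned}
B\sum_j\Big(\sum_kh_j^{(l-1)}(x_k)^2\Big)^{1/2}&\le Z_l\sqrt n,\\
B\sum_j\Big(\sum_k\big(h_j^{(l-1)}(x_k)-h_j^{(l-1)}(x_k')\big)^2\Big)^{1/2}&\le rZ_l\sqrt n.
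\end{aligned}
\end{equation}
For $l=1$ this is the Cauchy--Schwarz inequality. If it holds for $l$, the case $n=1$ shows that each $z_i^{(l)}$ is bounded by $Z_l$ and is $Z_l$-Lipschitz for $\mathsf d$. The definition of $Z_{l+1}$ then gives it for $l+1$. In particular only the values of $\sigma_l$ on $[-Z_l,Z_l]$ matter, so we may assume that $\sigma_l$ is $\rho_l$-Lipschitz on $\R$.

For $\theta,\bar\theta$ in the cell, put $e^{(l)}=z^{(l)}-\bar z^{(l)}$ and $E^{(l)}=A^{(l)}-\bar A^{(l)}$. Then
\begin{equation}\label{rec}
e^{(l)}=A^{(l)}(h^{(l-1)}-\bar h^{(l-1)})+E^{(l)}\bar h^{(l-1)},
\end{equation}
and the first term is zero for $l=1$. Since $Bd_{l-1}\rho_{l-1}Z_{l-1}\le Z_l$, induction gives
\begin{equation}\label{err}
|e_i^{(l)}(x)|\le l\delta Z_l.
\end{equation}
The functions of the cell therefore have diameter at most $\delta\Gamma$. This settles the case $G=1$.

\medskip\noindent\textbf{Step 2: splitting the cell.}
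Let $r=\min\{1,3/\kappa\}$. We partition the cell into at most $e^{6S}$ pieces such that, for $\bar\theta$ fixed in a piece and $\theta$ ranging over it, every row $E_i^{(l)}$ satisfies
\begin{equation}\label{lin}
\Rad\big(\{E_i^{(l)}\bar h^{(l-1)}\}\big)\le3r\delta Z_l.
\end{equation}
If $r=1$, no splitting is needed. The bound follows from \eqref{feat}, because $|E^{(l)}_{ij}|\le\delta B$ and $\E|\sum_k\xi_kv_k|\le\|v\|_2$.

If $r<1$, take an $r$-net $P\subseteq\X$ with $|P|\le(3/r)^{d_0}=S/(U\log S)$. Fix $p\in P$ and one of the $U+1$ neurons, the output included. By \eqref{err}, the value $z_i^{(l)}(p)$ stays in an interval of length $(L+1)\delta Z_l$ over the cell. Cut this interval into $\lceil(L+1)|P|/r\rceil\le S^3$ parts of length at most $r\delta Z_l/|P|$. Group the parameters by the parts in which all these values fall. There are at most $S^{3(U+1)|P|}\le e^{6S}$ pieces.

In one piece we have $|e_i^{(l)}(p)|\le r\delta Z_l/|P|$ for all $l,i,p$. Hence \eqref{rec} gives
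\[
|E_i^{(l)}\bar h^{(l-1)}(p)|\le2r\delta Z_l/|P|.
\]
Given $x_1,\dots,x_n$, choose $p_k\in P$ within distance $r$ of $x_k$. Omitting layer indices,
\[
\sum_k\xi_kE_i\bar h(x_k)=\sum_k\xi_kE_i\big(\bar h(x_k)-\bar h(p_k)\big)+\sum_{p\in P}E_i\bar h(p)\sum_{k:\,p_k=p}\xi_k.
\]
The expected supremum of the first term is at most $r\delta Z_l\sqrt n$ by \eqref{feat}. That of the second is at most $|P|\cdot(2r\delta Z_l/|P|)\sqrt n$. This proves \eqref{lin}.

\medskip\noindent\textbf{Step 3: the Rademacher average of a piece.}
Let $R_l=\max_i\Rad(\{e_i^{(l)}\})$, with $\theta$ ranging over the piece. For $l\ge2$ and $j\le d_{l-1}$, put
\[
X_j(\theta)=\sum_k\xi_k\big(h_j^{(l-1)}-\bar h_j^{(l-1)}\big)(x_k).
\]
Choose signs $s_{ij}$ with $0\le s_{ij}A_{ij}^{(l)}\le B$ throughout the cell. Since $X_j(\bar\theta)=0$, we have $\sup_\theta s_{ij}X_j\ge0$, and so
\[
\sup_\theta\sum_jA_{ij}^{(l)}X_j(\theta)\le B\sum_j\sup_\theta s_{ij}X_j(\theta).
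\]
Apply Lemma \ref{contr} to the maps $t\mapsto s_{ij}[\sigma_{l-1}(\bar z_j^{(l-1)}(x_k)+t)-\sigma_{l-1}(\bar z_j^{(l-1)}(x_k))]$. It bounds the expectation of each supremum on the right by $\rho_{l-1}R_{l-1}\sqrt n$. With \eqref{rec} and \eqref{lin}, this gives
\[
R_1\le3r\delta Z_1,\qquad R_l\le Bd_{l-1}\rho_{l-1}R_{l-1}+3r\delta Z_l.
\]
Thus $R_l\le3lr\delta Z_l$, and the class $\mathcal G$ of functions realized by the piece satisfies
\begin{equation}\label{piece}
\Rad(\mathcal G)\le9\delta\Gamma/\kappa.
\end{equation}
Steps 2 and 3 hold for every even $q$.

\medskip\noindent\textbf{Step 4: the case $G=\kappa\sqrt S/\omega(\lambda)$.}
Take an $\epsilon/(4\Gamma)$-net $T$ of $\X$ with $\log|T|\le Cd_0\lambda$. All members of $\F$ are $\Gamma$-Lipschitz for $\mathsf d$, so two of them that are more than $\epsilon$ apart differ by more than $\epsilon/2$ on $T$. By \eqref{piece}, $\Rad(\mathcal G)\le9\epsilon\sqrt S/\omega(\lambda)$. Now \eqref{use} with $D=S$ shows that every $\epsilon$-separated subset of $\mathcal G$ has at most $e^{CS}$ elements. A maximal such subset is an $\epsilon$-cover. The union of these covers over the pieces covers the cell.

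\medskip\noindent\textbf{Step 5: the case $G=\sqrt{S/U}/\omega(\log S)$.}
Given $\theta$, we choose an approximant $\bar\theta$ in the cell one layer at a time. Suppose that its first $l-1$ layers are fixed. For neuron $i$ of layer $l$, consider the functions $b\cdot\bar h^{(l-1)}$, where $b$ ranges over the rows that the cell allows for this neuron. By \eqref{feat}, this class has $\Rad\le\delta Z_l$, and the difference of any two members is $\delta Z_l$-Lipschitz.

Put $t=\epsilon Z_l/\Gamma\ge\delta Z_l/G$. Two members that are more than $t$ apart differ by more than $t/2$ on a $1/(2G)$-net $T$, which we can choose with $\log|T|\le Cd_0\log S$. By \eqref{use} with $D=S/U$, the class has a $t$-cover given by a list of at most $e^{CS/U}$ allowed rows. The list depends only on the cell and the earlier layers of $\bar\theta$. Choose $\bar A_i^{(l)}$ from it so that $\sup_\X|E_i^{(l)}\bar h^{(l-1)}|\le t$.

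At most $e^{C(U+1)S/U}\le e^{2CS}$ approximants arise. By \eqref{rec} and induction, $|e_i^{(l)}|\le l\epsilon Z_l/\Gamma$, and this bound equals $\epsilon$ at the output.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}
\textbf{Step 1: the upper bound.}
Take $B_x=\sqrt{d_0}$ and $\rho_l=1$. Under \eqref{setting},
\[
S=(L-1)W^2+(d_0+L+1)W+1,\qquad\Gamma\le(L+1)(d_0+1)B^{L+1}(W+1)^L,\qquad H\ge\tfrac L4\log W.
\]
Hence $\lambda\le CH$, $\sqrt S\ge W$ and $S/U\ge W/2$. Also $\omega(\lambda)\le d_0\lambda$, so $G\ge W^{1+1/d_0}/(2d_0\lambda^2)$. Theorem \ref{deep} gives
\[
\log\N(\F,\epsilon)\le S\big[H+C(L+\log d_0+\log H)\big]\le(1+C\eta)SH.
\]

\medskip\noindent\textbf{Step 2: the activations.}
For the lower bound we apply Lemma \ref{embed} with $k=\min\{d_0,\lceil\log W\rceil\}$, and use its notation $n,\Delta,y,Y_\Delta$. Each matrix $\Delta^{(a)}$, $2\le a\le L$, will be read off on its own small cube of inputs. Here $x$ denotes the first $k$ input coordinates. Put
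\[
K=\lceil W^{1/k}\rceil,\qquad J=\lceil\log W\rceil,\qquad M=5KJ,\qquad t_a=24^{-a},\qquad\Omega_a=4\pi Kk/t_a.
\]
Then $K\le2\sqrt W$, $K\le2eW^{1/d_0}$ and $1/\Omega_a\le t_a/25$. Choose distinct $\nu_1,\dots,\nu_n\in\{K+1,\dots,2K\}^k$, and set $\alpha_i^{(l)}(x)=-\nu_i\cdot x/(2Kk)$.

Let $\phi_l(t)=t$ for $t\ge0$. On $I_a=[-3t_a,-t_a/4]$, for $2\le a\le L$, let
\[
\phi_l(t)=\begin{cases}-\sin(\Omega_at)/\Omega_a,&l=a-1,\\-\sin(M\Omega_at)/(M\Omega_a),&l=a,\\0,&\text{otherwise.}\end{cases}
\]
The gap to the right of $I_a$ has length at least $t_a/8$, and the values at its ends have modulus at most $t_a/25$. Interpolating linearly across the gaps, and extending by a constant to the left, makes $\phi_l$ 1-Lipschitz.

Take $x=t_a(\mathbf 1+u/(2\pi))$ with $u\in[0,2\pi]^k$. Then $\alpha_i^{(l)}(x)\in[-2t_a,-t_a/2]$ and $\Omega_a\alpha_i^{(l)}(x)\equiv-\nu_i\cdot u$ modulo $2\pi$. By induction on $l$, every argument of $\phi_l$ lies in $I_a$ and $|y_i^{(l)}|\le1/\Omega_a$. So only layers $a-1$ and $a$ contribute to $Y_\Delta$, and
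\[
y_j^{(a-1)}=\frac{\sin(\nu_j\cdot u)}{\Omega_a},\qquad y_i^{(a)}=\frac{\sin(M\nu_i\cdot u-P_i(u))}{M\Omega_a},\qquad P_i(u)=\frac MW\sum_j\Delta_{ij}^{(a)}\sin(\nu_j\cdot u).
\]

\medskip\noindent\textbf{Step 3: many rows give small phases.}
Let $\gamma=(\log W)^{-3}$ and
\[
\mathcal K=\Big\{b\in[-\gamma,\gamma]^n:\ \sup_u\Big|\sum_jb_j\sin(\nu_j\cdot u)\Big|\le W/M\Big\}.
\]
We have $W/M\ge\sqrt W/(20\log W)$. As in \citet{sz}, take $b$ at random, here uniformly in the cube. The sum is $W^2$-Lipschitz for $\|u\|_\infty$. Its supremum is therefore within $1$ of its maximum modulus on a grid of $W^{3k}\le\exp(6\log^2W)$ points. By Hoeffding's inequality, its modulus at one point exceeds $\sqrt W/(40\log W)$ with probability at most $2\exp(-c\log^4W)$. For $W\ge W_0$, a union bound gives
\[
\operatorname{vol}(\mathcal K)\ge\tfrac12(2\gamma)^n\ge\gamma^n.
\]

\medskip\noindent\textbf{Step 4: separation.}
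Let $\Delta,\Delta'$ have all rows in $\mathcal K$, so that $|P_i|,|P_i'|\le1$. Write $\|\cdot\|$ for the $L^2$ norm under the uniform law of $u$. By orthogonality,
\[
\mathcal D^2:=\sum_i\|P_i-P_i'\|^2=\frac{M^2}{2W^2}\|\Delta^{(a)}-\Delta'^{(a)}\|_F^2.
\]
The function $F_i=e^{-\mathrm iP_i}-e^{-\mathrm iP_i'}$ satisfies $|F_i|\ge0.8|P_i-P_i'|$. Define $\tilde F_i$ by replacing both exponentials with their Taylor polynomials of degree $J$. The Taylor remainder of $e^{-\mathrm it}$ has derivative of modulus at most $1/J!$ on $[-1,1]$, and $J!\ge10\sqrt n$ for $W\ge W_0$. Hence $|F_i-\tilde F_i|\le|P_i-P_i'|/(10\sqrt n)$, and
\[
\|\tilde F_i\|\ge0.7\|P_i-P_i'\|,\qquad\sum_i\|F_i-\tilde F_i\|\le\mathcal D/10.
\]
The frequencies of $\tilde F_i$ lie in $[-2KJ,2KJ]^k$, and the $2n$ boxes $\pm M\nu_i+[-2KJ,2KJ]^k$ are disjoint. So the functions $e^{\mathrm iM\nu_i\cdot u}\tilde F_i$ and their conjugates are mutually orthogonal. Therefore
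\[
M\Omega_a\|Y_\Delta-Y_{\Delta'}\|=\Big\|\operatorname{Im}\sum_ie^{\mathrm iM\nu_i\cdot u}F_i\Big\|\ge\Big(\frac{0.7}{\sqrt2}-\frac1{10}\Big)\mathcal D\ge\frac{\mathcal D}3.
\]
This gives the hypothesis \eqref{sep} of Lemma \ref{embed} with $\zeta=1/(5\Omega_L)$. Since $\Omega_L\le C\,24^LW^{1/d_0}\log W$, the lemma yields
\[
\log\N(\F,\epsilon)\ge(L-1)n^2\,(H-CL\log\log W).
\]
Finally, $n\ge W(1-C/\log W)$ and $d_0/W\le C\log d_0/\log W$, so
\begin{equation}\label{most}
(L-1)n^2\ge(1-C\eta)S.
\end{equation}
As $H\ge\frac L4\log W$, the lower bound $(1-C\eta)SH$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{relu}}

\begin{proof}[Proof of (a)]
Choose $q$ and $\delta$ as for Theorem \ref{deep}, with $G'$ in place of $G$. By Proposition \ref{cells}(b) and $S\le2(S-U)$, it again suffices to cover a cell by $e^{CS}$ functions. This is already done if $G'=G$, so let $G'=\kappa\sqrt S/\omega(L\log S)$. Fix a piece from Step 2 of that proof and a parameter $\bar\theta$ in it. By \eqref{use} and \eqref{piece}, we only need a set $T$ with $\log|T|\le Cd_0L\log S$ on which functions of the piece that are more than $\epsilon$ apart differ by more than $\epsilon/2$.

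\medskip\noindent\textbf{Step 1: the set $T$.}
Let $M=\lceil12G'\rceil\le CS^{3/2}$. Partition $\X$ into at most $(1+4M)^{d_0}$ classes of diameter at most $1/M$. For $l=1,\dots,L$ in turn, refine the classes by the outcomes of all comparisons
\[
\bar z_i^{(l)}(x)>j\delta Z_l/M,\qquad i\le d_l,\quad j\in\mathbb Z,\quad|j|\le lM.
\]
The threshold zero is included, so $\bar z^{(l)}$ agrees with an affine map on each class produced by the earlier layers. Any $m$ open half-spaces of $\R^{d_0}$ give at most $(m+1)^{d_0}$ membership patterns. Each refinement therefore multiplies the number of classes by at most $S^{Cd_0}$. Let $T$ contain one point from each final class. It has the required size.

\medskip\noindent\textbf{Step 2: differences are nearly constant on a class.}
Put $D_l(z,e)=\sigma_l(z+e)-\sigma_l(z)$, which is 2-Lipschitz in $z$ and 1-Lipschitz in $e$. For $|e|\le l\delta Z_l$, its value is unchanged when $z$ is clipped to $[-l\delta Z_l,l\delta Z_l]$. By \eqref{err}, this applies to $e=e_i^{(l)}$.

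For $x,x'$ in one class, the clipped values of $\bar z_i^{(l)}$ differ by at most $\delta Z_l/M$. For $\theta$ in the piece, let $v_l=\max_i|e_i^{(l)}(x)-e_i^{(l)}(x')|/Z_l$. Then \eqref{feat} and \eqref{rec} give
\[
v_1\le\delta/M,\qquad v_{l+1}\le v_l+2\delta/M+\delta/M.
\]
Hence $f(\cdot;\theta)-f(\cdot;\bar\theta)$ varies by at most $3\delta\Gamma/M\le\epsilon/4$ on a class. The difference of any two functions of the piece thus varies by at most $\epsilon/2$ on a class, as required.
\end{proof}

\begin{proof}[Proof of (b)]
The upper bound is part of Theorem \ref{sharp}. For the lower bound, let
\[
p=\min\{\lfloor d_0/2\rfloor-1,\ \lceil\log W\rceil\}\ge2,
\]
and apply Lemma \ref{embed} with $k=2p+2$ and $\phi_l(t)=t_+$. The resulting activations $\sigma_l$ are ReLU. Take $w_i,\mu,\gamma$ from Lemma \ref{ridge}, and let $\mathcal K=[-\gamma,\gamma]^n$.

Write the first $k$ inputs as $((u+\mathbf1)/2,(v+\mathbf1)/2,t_1,t_2)$, with $u,v$ in the unit ball of $\R^p$. Let $u^{(l)}=u$ for odd $l$ and $u^{(l)}=v$ for even $l$. With $\beta=1/(3L^2+p)$, set
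\[
\alpha_i^{(l)}=\beta\,(w_i\cdot u^{(l)}-\pi_l),\qquad\pi_l=L^2t_2-(2l+1)Lt_1+l(l+1).
\]
These are affine functions of the inputs with coefficients in $[-1,1]$.

Fix $a\in\{2,\dots,L\}$ and take $(t_1,t_2)=(a/L,a^2/L^2)$. Then $\pi_l=(a-l)(a-l-1)$, which is zero for $l\in\{a-1,a\}$ and at least $2$ otherwise. Since $\gamma\le1/2$, induction shows that the argument of $\phi_l$ is at most $\beta(2-\pi_l)$. So $0\le y_i^{(l)}\le2\beta\le1$, and only layers $a-1$ and $a$ contribute:
\[
y_j^{(a-1)}=\beta(w_j\cdot u^{(a-1)})_+,\qquad y_i^{(a)}=\beta(w_i\cdot u^{(a)}+z_i)_+,\qquad z_i=\frac1W\sum_j\Delta_{ij}^{(a)}(w_j\cdot u^{(a-1)})_+.
\]
Here $|z_i|\le\gamma$. Apply Lemma \ref{ridge}(ii) in the variable $u^{(a)}$, and then Lemma \ref{ridge}(i) in $u^{(a-1)}$. This gives
\[
\|Y_\Delta-Y_{\Delta'}\|_{L^2(\mu\otimes\mu)}\ge\frac{\beta\gamma^2}W\|\Delta^{(a)}-\Delta'^{(a)}\|_F,
\]
so \eqref{sep} holds with $\zeta=\beta\gamma^2$. Since $p-1\ge\min\{d_0/7,\log W-1\}$,
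\[
\log\frac1{\gamma\zeta}\le C\Big(\log L+\log\log W+\frac{\log W}{d_0}\Big).
\]
Lemma \ref{embed} now gives $\log\N(\F,\epsilon)\ge(L-1)n^2[H-CL\log\log W-C(\log W)/d_0]$. We conclude by \eqref{most} and $H\ge\frac L4\log W$.
\end{proof}

\section{Supporting lemmas}\label{lemmas}

\begin{lemma}[Contraction; Lemma 26.9 of \citealp{ssbd}]\label{contr}
If $V\subset\R^n$ is bounded and $\phi_1,\dots,\phi_n:\R\to\R$ are $\rho$-Lipschitz, then
\[
\E\sup_{v\in V}\sum_k\xi_k\phi_k(v_k)\le\rho\,\E\sup_{v\in V}\sum_k\xi_kv_k.
\]
\end{lemma}

A set of functions is \emph{$t$-separated on $T$} if any two members differ by more than $t$ at some point of $T$. The next lemma adapts the separating-tree argument of \citet{rv}.

\begin{lemma}\label{pack}
Let $\Rad(\mathcal G)\le R$, and let $\mathcal A\subseteq\mathcal G$ be $t$-separated on a finite nonempty set $T\subseteq\X$. With $J=\lceil\log_2\log_2(4|T|)\rceil$ and $\tau=4(J+1)R/t$,
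\[
\log|\mathcal A|\le2\tau^2\log(1+|T|\tau).
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ is finite and nonempty. Let $s=t/(2J+2)$, so that $\tau=2R/s$. For $I\subseteq T$ and $r:I\to s\mathbb Z$, say that $\mathcal A$ shatters $(I,r)$ if for every $I'\subseteq I$ some $g\in\mathcal A$ has $g\ge r+s$ on $I'$ and $g\le r$ on $I\setminus I'$. Let $\Sigma(\mathcal A)$ count the shattered pairs, including the empty one.

A shattered pair satisfies $|I|s/2\le R\sqrt{|I|}$, so $|I|\le\tau^2$. The case $n=1$ in the definition of $\Rad$ shows that the values of $\mathcal G$ at a point lie in an interval of length $2R$. This leaves at most $\tau$ choices for each $r(x)$. Hence $\Sigma(\mathcal A)\le(1+|T|\tau)^{\tau^2}$. It remains to prove $\Sigma(\mathcal A)\ge|\mathcal A|^{1/2}$, which we do by induction on $|\mathcal A|$.

The case $|\mathcal A|=1$ is clear. Otherwise let $g$ be uniform on $\mathcal A$, and let $m(x)$ be a median of $g(x)$. At most one member of $\mathcal A$ is within $t/2$ of $m$ on all of $T$. After negating all functions if necessary, some $x\in T$ therefore has
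\[
\mathbb P\big(g(x)>m(x)+t/2\big)\ge1/(4|T|).
\]
Let $r_0<\dots<r_J$ be consecutive points of $s\mathbb Z$ in $[m(x),m(x)+t/2]$, and put $p_j=\mathbb P(g(x)>r_j)$. Then $p_0\le1/2$ and $p_J\ge2^{-2^J}$, so $p_{j+1}\ge p_j^2$ for some $j<J$. The sets $\mathcal A_-=\{g(x)\le r_j\}$ and $\mathcal A_+=\{g(x)\ge r_{j+1}\}$ are disjoint and nonempty, and
\[
|\mathcal A_-|^{1/2}+|\mathcal A_+|^{1/2}\ge\big(\sqrt{1-p_j}+p_j\big)|\mathcal A|^{1/2}\ge|\mathcal A|^{1/2}.
\]
A pair shattered by either set is shattered by $\mathcal A$. A pair shattered by both cannot involve $x$. Adjoining $x$ to it with threshold $r_j$ gives a pair shattered by $\mathcal A$ and by neither set. Thus $\Sigma(\mathcal A)\ge\Sigma(\mathcal A_-)+\Sigma(\mathcal A_+)$, which completes the induction.
\end{proof}

The following construction carries the input and a running sum along separate channels, as in \citet{daub}. It uses width and depth to amplify a signal, as \citet{ou} do. Here the channels occupy a vanishing fraction of each layer, so every layer can both amplify and store information.

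\begin{lemma}\label{embed}
Assume \eqref{setting}. Let $k\le\min\{d_0,2\lceil\log W\rceil+2\}$, $m=\lfloor W/\log^3W\rfloor$ and $n=W-(k+2)m$. Let $\phi_1,\dots,\phi_L$ be 1-Lipschitz with $\phi_l(t)=t$ on $[0,1]$. For $l\le L$ and $i\le n$, let $\alpha_i^{(l)}$ be an affine function of $x_1,\dots,x_k$ with all coefficients in $[-1,1]$. For $\Delta=(\Delta^{(2)},\dots,\Delta^{(L)})$ with $\Delta^{(l)}\in[-1,1]^{n\times n}$, define
\[
y_i^{(1)}=\phi_1(\alpha_i^{(1)}),\qquad y_i^{(l)}=\phi_l\Big(\alpha_i^{(l)}+\frac1W\sum_j\Delta_{ij}^{(l)}y_j^{(l-1)}\Big),\qquad Y_\Delta=\sum_{l,i}y_i^{(l)}.
\]
Let $\gamma,\zeta>0$, and let $\mathcal K\subseteq[-1,1]^n$ have volume at least $\gamma^n$. Suppose that for all $\Delta,\Delta'$ with rows in $\mathcal K$ and all $2\le a\le L$, there is $x\in\X$ at which all $|y_i^{(l)}|\le1$ for both $\Delta$ and $\Delta'$, and
\begin{equation}\label{sep}
|Y_\Delta(x)-Y_{\Delta'}(x)|\ge\frac\zeta W\|\Delta^{(a)}-\Delta'^{(a)}\|_F.
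\end{equation}
Put $\Lambda_l=B(Bm)^{l-1}$. The activations $\sigma_l(t)=\Lambda_l\phi_l(t/\Lambda_l)$ are 1-Lipschitz and vanish at zero, and with them
\[
\log\N(\F,\epsilon)\ge(L-1)n^2\Big[\log\frac{\gamma\zeta B^{L+1}W^{L-1}}\epsilon-CL\log\log W\Big].
\]
\end{lemma}

\begin{proof}
Let $s_l=\frac12+\frac1{2LW}\sum_{l'<l}\sum_iy_i^{(l')}$. At an input where all $|y_i^{(l)}|\le1$, the $k+2$ quantities $x_1,\dots,x_k,1,s_l$ lie in $[0,1]$ and are fixed by $\phi_l$. We build a network whose layer $l$ outputs, at such inputs, $m$ copies of each of these quantities and one copy of each $y_i^{(l)}$, all multiplied by $\Lambda_l$.

In the first layer, multiply the required affine coefficients by $B$. In layer $l+1$, each required preactivation is $\Lambda_{l+1}$ times a linear combination of the quantities held by layer $l$. A copied quantity has some coefficient $b\in[-1,1]$, which we realize by the weight $Bb$ on each of its $m$ copies. The quantity $y_j^{(l)}$ has a coefficient $b/W$ with $|b|\le1$, which we realize by the weight $Bmb/W$. All weights lie in $[-B,B]$. The same rule at the output gives $f_\Delta\in\F$ with
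\[
f_\Delta=\Lambda_{L+1}s_{L+1}=\Lambda_{L+1}\Big(\frac12+\frac{Y_\Delta}{2LW}\Big)
\]
at these inputs.

Consider the $\Delta$ with rows in $\mathcal K$ for which $f_\Delta$ lies in a given $\epsilon$-ball. By \eqref{sep}, they lie in a product of $L-1$ Frobenius balls of radius $\varrho=4LW^2\epsilon/(\zeta\Lambda_{L+1})$. Each ball has volume at most $(\sqrt{2\pi e}\,\varrho/n)^{n^2}$. Comparing volumes,
\[
\N(\F,\epsilon)\ge\Big(\frac{c\gamma\zeta n\Lambda_{L+1}}{LW^2\epsilon}\Big)^{(L-1)n^2}.
\]
To finish, use $n\ge W/2$ and $\Lambda_{L+1}\ge B^{L+1}W^L(2\log^3W)^{-L}$.
\end{proof}

The last lemma uses a Hermite expansion and diagonal dominance, a standard method for network Gram matrices \citep[see][]{nguyen}.

\begin{lemma}\label{ridge}
Let $p,n\ge2$ and $K=\lceil n^{1/(p-1)}\rceil$. Let $s$ be the least even integer with $s\ge2K^2p^2\log(2n)$, and let $\gamma=c_0s^{-2}$ for a small absolute constant $c_0\in(0,1/2]$. There are unit vectors $w_1,\dots,w_n\in\R^p$ and a probability measure $\mu$ on the unit ball such that:
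\begin{itemize}
\item[(i)] $\|\sum_ib_i(w_i\cdot u)_+\|_{L^2(\mu)}\ge\gamma\|b\|_2$ for all $b\in\R^n$;
\item[(ii)] $\|\sum_i[(w_i\cdot u+z_i)_+-(w_i\cdot u+z_i')_+]\|_{L^2(\mu)}\ge\gamma\|z-z'\|_2$ for all $z,z'\in[-\gamma,\gamma]^n$.
\end{itemize}
\end{lemma}

\begin{proof}
Obtain the $w_i$ by normalizing $n$ distinct vectors in $\{1\}\times\{1/K,2/K,\dots,1\}^{p-1}$. Lagrange's identity gives $1-(w_i\cdot w_{i'})^2\ge(Kp)^{-2}$ for $i\ne i'$. So $|w_i\cdot w_{i'}|^j\le1/(2n)$ for $j\ge s$.

Let $g$ be standard Gaussian in $\R^p$, and let $\mathsf H_j$ be the orthonormal Hermite polynomials. Recall that $\E\,\mathsf H_j(w\cdot g)\mathsf H_{j'}(w'\cdot g)=\mathbf 1_{j=j'}(w\cdot w')^j$ for unit vectors $w,w'$. Projecting onto degree $j\ge s$ and applying Gershgorin's theorem, we get, for square-integrable $\psi_i$,
\begin{equation}\label{herm}
\E\Big(\sum_i\psi_i(w_i\cdot g)\Big)^2\ge\frac12\sum_i\big(\E\,\psi_i(g_1)\mathsf H_j(g_1)\big)^2.
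\end{equation}
Let $\varphi$ be the standard normal density. For $j\ge2$, two integrations by parts give
\[
\beta_j(z):=\E\,(g_1+z)_+\mathsf H_j(g_1)=\varphi^{(j-2)}(z)/\sqrt{j!}.
\]
For even $j$ we have $\varphi^{(j)}(z)=(-1)^{j/2}(2\pi)^{-1/2}\,\E[g_1^j\cos(g_1z)]$. Using $\cos t\ge1-t^2/2$, we find
\[
|\beta_s(0)|=\frac{(s-3)!!}{\sqrt{2\pi s!}},\qquad|\beta_{s+1}'(z)|\ge\frac{(s-1)!!}{2\sqrt{2\pi(s+1)!}}\quad\text{for }|z|\le(s+1)^{-1/2}.
\]
Both quantities are at least $cs^{-3/2}$, since $((s-1)!!)^2/s!=2^{-s}\binom s{s/2}\ge1/(s+1)$.

Now put $g$ in place of $u$ in the sums in (i) and (ii), with shifts bounded by $(s+1)^{-1/2}$. By \eqref{herm} with $j=s$ and $j=s+1$, and the mean value theorem, their second moments are at least $c_1s^{-3}\|b\|_2^2$ and $c_1s^{-3}\|z-z'\|_2^2$, for an absolute constant $c_1>0$.

The two sums are bounded by $\sqrt n\|g\|_2\|b\|_2$ and $\sqrt n\|z-z'\|_2$. Let $\varrho=C_0\sqrt s$ with $C_0$ a large absolute constant. Since $\E e^{\|g\|_2^2/4}=2^{p/2}$ and $p+\log n\le s$,
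\[
n\,\E\big[\|g\|_2^2\,\mathbf 1_{\|g\|_2>\varrho}\big]\le3n\,2^{p/2}e^{-\varrho^2/8}\le\tfrac12c_1s^{-3}.
\]
So at least half of each lower bound remains on the event $\|g\|_2\le\varrho$. Let $\mu$ be the law of $g/\varrho$ conditioned on this event. Choose $c_0$ so small that $\varrho\gamma\le(s+1)^{-1/2}$ and $\varrho^2\gamma^2\le c_1s^{-3}/2$. Both claims now follow from the identity $(w\cdot g/\varrho+z)_+=(w\cdot g+\varrho z)_+/\varrho$.
\end{proof}

\end{document}
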